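# The estimation step under HDBT constraints has no closed form for three or more multivariate clusters

Claude

*Autonomous unpublished manuscript*

**Abstract** For a given partition, the trimmed determinant criterion calls for the m.l.e. of $g$ covariance matrices in dimension $d$ under the constraints $V_j\succeq cV_\ell$. We show that this estimator can be expressed piecewise by finitely many arithmetic operations, elementary functions, quadratures, and spectral decompositions of symmetric matrices of any size if and only if $d=1$, $g\le2$, or $c=1$. In all other cases, and for all cluster sizes, there is an open set of scatter matrices on which an exact formula must, in addition, solve a polynomial equation of degree at least $2^{g-2}(g^2-3g+4)$. There is also an open set on which the degree must exceed $\binom d{\lfloor d/2\rfloor}$. For fixed $d$, exponential growth in $g$ is the true order. For $d\ge3$, the second bound extends to every affine invariant constraint set between the eigenvalue-ratio and the HDBT constraints. The results concern exact solution, not numerical approximation.

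**AMS subject classifications** Primary 62H30, secondary 62H12, 12F10

**Key words and phrases** statistical clustering; HDBT constraints; Löwner ordering; closed form; monodromy.

## 1 Introduction

### 1.1 Background

The likelihood of a heteroscedastic normal clustering model is unbounded unless the model is restricted. Hathaway [13] restricted the covariance matrices relative to each other. Gallegos and Ritter [8] wrote his conditions as
$$V_j\succeq cV_\ell\qquad\text{for all } j,\ell, \tag{1}$$
named them the *HDBT constraints*, and proved that they make the trimmed determinant criterion robust without destroying its affine equivariance.

Their algorithm, however, does not enforce (1). This would require the constrained m.l.e. of the covariance matrices in every iteration. They compute it for $c=1$ and in a univariate case, [8], Proposition 2.3, and they report in Sect. 2.2 of their paper that no usable analytical solution is known to them for $d\ge2$. The rival constraints of García-Escudero et al. [9] bound the ratio of any two eigenvalues. They are not affine invariant, but Fritz et al. [7] solve their estimation step exactly by truncating eigenvalues. We ask how far exact solution can be carried for (1).

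The closest statistical work deals with Löwner-ordered covariance matrices. Two matrices can be handled by simultaneous diagonalization, Anderson et al. [1], and Calvin and Dykstra [5] give an iterative method for more. Galois theory has been used to exclude solutions by radicals for other optimization problems; see Bajaj [2], Neff [16], Nie et al. [17] and, recently, Kalra and Kocharovsky [14]. Bannister et al. [3] and Duff [6] also admit roots of polynomials of bounded degree, and Khovanskii [15] treats quadratures.

Unsolvability by radicals would not answer our question, since eigenvalues cannot be written with radicals either. We therefore allow symmetric eigenvalue problems of *every* size free of charge. A large Galois group alone is then no obstacle. We know of no earlier lower bound for the estimation step under (1).

### 1.2 Outline

In Sect. 2, we define formulas of degree $D$. They may use all operations listed in the abstract and, besides, roots of arbitrary polynomials of degree at most $D$. We record the solvable cases and an upper bound, and we derive a criterion that excludes formulas of low degree. It rests on the non-real solutions of a likelihood equation.

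Sects. 3 and 4 contain two constructions, valid for all $c<1$, all $g\ge3$, and all cluster sizes. The first one shows for $d\ge2$ that the degree must be at least
$$N_g=2^{g-2}(g^2-3g+4).$$
The second one shows for $d\ge3$ that it must be at least $M_{d,\lfloor d/2\rfloor}$, where
$$M_{d,m}=\binom dm+2(d-1)\binom{d-2}{m-1}.$$
The classification of the solvable cases follows in Corollary 4.4, and the extension to other constraints in Corollary 4.5. Sect. 5 comments on the scope of the results.

### 1.3 Notation

We fix a partition in $g=k+1$ nonempty clusters, numbered $0..k$, with sizes $n_j$, and put $r=\sum n_j$. Their SSP matrices are $\mathbf W=(W_0,\dots,W_k)$ and their scatter matrices are $S_j=W_j/n_j$. The cone of positive-definite $d$ by $d$ matrices is $\mathrm{PD}(d)$. For $0<c\le1$, the set of tuples in $\mathrm{PD}(d)^g$ that satisfy (1) is $\mathcal V_c$.

The *estimation step* consists in minimizing
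$$\sum_{j=0}^k\big(n_j\ln\det V_j+\operatorname{tr}W_jV_j^{-1}\big),\qquad \mathbf V\in\mathcal V_c. \tag{2}$$
In the variables $K_j=V_j^{-1}$, the function is strictly convex and the constraints $K_\ell\succeq cK_j$ are convex. For $\mathbf W\in\mathrm{PD}(d)^g$ there is a unique minimizer $\mathbf V^*=(V_0^*,\dots,V_k^*)$. It depends continuously on $\mathbf W$.

"Generic" means outside some proper algebraic subset. The alternating group on $N$ letters is $\mathfrak A_N$.

## 2 Formulas, likelihood equation, and a criterion

### 2.1 Formulas

Let $U\subseteq\mathrm{PD}(d)^g$ be an open ball and let $\mathcal M(U)$ be the field of quotients of real-valued analytic functions on $U$. A *formula of degree $D$* on $U$ is a finite chain of fields
$$\mathbb R(\mathbf W)=F_0\subseteq F_1\subseteq\dots\subseteq F_t\subseteq\mathcal M(U)$$
in which each step is of one of three types.

* **(Q)** $F_{i+1}=F_i(\theta)$, where all partial derivatives $\partial\theta$, or all quotients $\partial\theta/\theta$, or all quotients $\partial\theta/(1+\theta^2)$ belong to $F_i$.
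* **(S)** $F_{i+1}=F_i(\theta_1,\dots,\theta_p)$, where $\prod_s(X-\theta_s)\in F_i[X]$ and $p$ is arbitrary.
* **(A)** $F_{i+1}=F_i(\theta)$, where $\theta$ is algebraic over $F_i$ of degree at most $D$.

A matrix function *has* this formula if its entries lie in $F_t$. All $F_i$ are closed under differentiation.

Type (Q) provides integrals, logarithms, exponentials, real powers, and the trigonometric functions with their inverses. Type (S) provides the roots of real-rooted polynomials, hence the eigenvalues of symmetric matrices of any size. Eigenvectors, singular value decompositions, and matrix roots and logarithms follow.

Let $D^*$ be the least $D$ such that every ball in $\mathrm{PD}(d)^g$ contains a ball on which $\mathbf V^*$ has a formula of degree $D$. We say that the estimation step has a *closed form* if $D^*=1$.

Passing to smaller balls takes care of case distinctions. Suppose that a program computes $\mathbf V^*$ with the operations above and with comparisons, and that it halts on every input. It has countably many execution paths. By Baire's theorem, any ball contains a smaller one on a dense subset of which the same path is followed. After finitely many further reductions of the ball, all intermediate results along this path are analytic, and we obtain a formula.

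We begin with the upper bounds. Part (a) is known in substance [1, 7, 8].

### 2.2 Proposition

(a) If $d=1$, $g\le2$, or $c=1$, then $D^*=1$.

(b) There is an absolute constant $C$ such that $D^*\le(2d)^{Cgd^3}$ in all cases.

**Proof.** (a) If $c=1$ or $g=1$, the solution is the pooled scatter matrix. Let $c<1$ and $d=1$. If no constraint is active, then $V_j^*=S_j$. Otherwise, the extreme variances are $t$ and $t/c$ for some $t$, attained on index sets $J$ and $J'$. The other variances equal their $S_j$, and differentiation w.r.t. $t$ yields
$$t=\Big(\sum_JW_j+c\sum_{J'}W_j\Big)\Big/\sum_{J\cup J'}n_j.$$
So there are finitely many rational candidates.

If $g=2$, diagonalize $W_0$ and $W_1$ by a common congruence. Being unique, the solution is invariant under sign changes of the coordinates. It is thus diagonal, and (2) splits in $d$ univariate problems.

(b) We may assume $c<1$, so that Slater's condition holds. Hence $\mathbf V^*$ is characterized by the Kuhn–Tucker conditions, with a positive-semidefinite multiplier for each constraint. Decompose the multipliers in terms $zz^{\mathrm T}$. By Carathéodory's theorem for cones, $gd(d+1)/2$ such terms suffice altogether. We obtain a solvable system of polynomial equations and inequalities of degree at most $\max\{d,2\}$ in the $O(gd^3)$ entries of the $V_j$, the $K_j$, and the vectors $z$. Its coefficients lie in $F=\mathbb Q(c,\mathbf W)$.

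A nonempty semialgebraic subset of $\mathbb R^p$ defined over $F$ by polynomials of degree at most $\delta$ contains a point whose coordinates lie in an extension of $F$ of degree $O(\delta)^p$, see [4], Ch. 13. Therefore, the entries of $\mathbf V^*(\mathbf W)$ generate an extension of $F$ of degree at most $(2d)^{Cgd^3}$.

The function $\mathbf V^*$ is semialgebraic over $\mathbb Q(c)$, hence analytic on some ball inside any given one. Choose there a point whose coordinates are algebraically independent over $\mathbb Q(c)$. Evaluation at this point is injective on the function field $\mathbb Q(c)(\mathbf W,\mathbf V^*)$, so the bound carries over to the functions. One step (A) adjoins a primitive element. □

Our examples are such that only constraints involving cluster 0 are active. Let $c<1$ from now on. Let $\bar\lambda$ be the point of $[c,1/c]$ closest to $\lambda$ and put
$$\psi(\lambda)=\lambda/\bar\lambda=\begin{cases}\lambda/c,&\lambda<c\quad(\textit{low}),\\ 1,&c\le\lambda\le1/c\quad(\textit{middle}),\\ c\lambda,&\lambda>1/c\quad(\textit{high}).\end{cases}$$
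Given $V\succ0$ and $j\ge1$, choose a basis $(u_{ji})_i$ such that $V=\sum_iu_{ji}u_{ji}^{\mathrm T}$ and $S_j=\sum_i\lambda_{ji}u_{ji}u_{ji}^{\mathrm T}$. The $\lambda_{ji}$ are the eigenvalues of $S_jV^{-1}$. Put
$$V_0=V,\qquad V_j=\sum_i\bar\lambda_{ji}u_{ji}u_{ji}^{\mathrm T}. \tag{3}$$

### 2.3 Lemma

Assume that $V\succ0$ solves
$$rV=W_0+\sum_{j=1}^kn_j\,\psi(S_jV^{-1})\,V \tag{4}$$
and that the matrices (3) satisfy $V_j\succeq cV_\ell$ for $j,\ell\ge1$. Then they minimize (2).

**Proof.** The constraints involving $V_0$ hold by construction. Attach to $K_j\succeq cK_0$ and $K_0\succeq cK_j$ the multipliers
$$Z_j^+=n_j\sum_i(\lambda_{ji}-1/c)_+\,u_{ji}u_{ji}^{\mathrm T},\qquad Z_j^-=n_j\sum_i(1-\lambda_{ji}/c)_+\,u_{ji}u_{ji}^{\mathrm T},$$
respectively. Since $u_{ji}^{\mathrm T}K_0u_{ji}=1$ and $u_{ji}^{\mathrm T}K_ju_{ji}=1/\bar\lambda_{ji}$, complementary slackness holds. The gradient of the Lagrangian w.r.t. $K_j$, $j\ge1$, is $W_j-n_jV_j-Z_j^++cZ_j^-=0$. That w.r.t. $K_0$ is
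$$W_0-n_0V+\sum_j(cZ_j^+-Z_j^-)=W_0-n_0V+\sum_jn_j\big(\psi(S_jV^{-1})V-V\big),$$
which vanishes by (4). Convexity finishes the proof. □

### 2.4 Formal solutions

Now let the $W_j$ be complex symmetric. Consider an invertible complex symmetric $V$ together with, for each $j\ge1$, an arbitrary labelling of the distinct eigenvalues of $S_jV^{-1}$ as low, middle, or high. Near each eigenvalue, read $\psi$ as $\lambda/c$, $1$, or $c\lambda$ according to the label. If (4) holds, we speak of a *formal solution* over $\mathbf W$. The labels are recorded by the spectral projections $P_j^{\rm low},P_j^{\rm mid},P_j^{\rm high}$.

Labels are inherited under small perturbations, and the right side of (4) is then holomorphic in $(V,\mathbf W)$. A formal solution is *regular* if the derivative w.r.t. $V$ of the difference of the two sides is invertible. In this case it has a unique holomorphic continuation to nearby $\mathbf W$.

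The labelled tuples $(V,W_1,\dots,W_k)$ form a smooth, possibly disconnected variety defined over $\mathbb R$. Solving (4) for $W_0$ maps it to the space of the $\mathbf W$'s, which has the same dimension. Hence, outside a proper algebraic subset $\mathcal E$ of this space, all formal solutions are regular and form a finite covering.

A formal solution over a real $\mathbf W$ is *strictly feasible* if $V$ is real and positive definite, no $\lambda_{ji}$ equals $c$ or $1/c$, all labels are the true ones, and $V_j\succ cV_\ell$ for $j,\ell\ge1$.

The treatment of (Q) and (A) in the next proof is classical, cf. [15, 3, 6]. Type (S) is controlled by complex conjugation, in the spirit of the *casus irreducibilis*.

### 2.5 Proposition

Let $\mathbf W^\circ$ consist of real, positive-semidefinite matrices and let $\Omega$ be a set of $N\ge5$ regular formal solutions over $\mathbf W^\circ$. Assume:

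(i) some $\omega_0\in\Omega$ is strictly feasible;

(ii) complex conjugation maps $\Omega$ to itself and moves some element;

(iii) every even permutation of $\Omega$ results from continuation along a closed path of complex $\mathbf W$'s on which these solutions remain regular;

(iv) the members of $\Omega$ do not all have the same $V$.

Then $\mathbf W^\circ$ has a neighborhood such that $V_0^*$ has no formula of degree less than $N$ on any ball $U\subseteq\mathrm{PD}(d)^g$ inside it.

**Proof.** Continue $\Omega$ to a small complex ball about $\mathbf W^\circ$. At its real points, (i) and (ii) persist, and Lemma 2.3 shows that $V_0^*$ is the matrix $V$ of $\omega_0$. Suppose that $F_0\subseteq\dots\subseteq F_t$ is a formula of degree less than $N$ for $V_0^*$ on a real ball $U$ inside. Shrinking $U$, we may assume that it misses $\mathcal E$.

Let $L\subseteq\mathcal M(U)(\sqrt{-1})$ be generated over $F_0$ by $\sqrt{-1}$ and by the entries of $V$ and of the projections of *all* formal solutions over $U$. The symmetric functions of the values of such an entry are rational in $\mathbf W$ and real on $U$. So $L/F_0$ is a finite Galois extension. Its group permutes the formal solutions, since these are described by polynomial equations and inequations over $F_0$.

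Put $\Gamma_i=\mathrm{Gal}(L/L\cap F_i)$; this is the image of $\mathrm{Gal}(LF_i/F_i)$ under restriction. Let $H_i$ be the group induced on $\Omega$ by those elements of $\Gamma_i$ that map $\Omega$ to itself. We show $H_i\supseteq\mathfrak A_N$ by induction.

The paths in (iii) can be joined to $U$ and pushed off $\mathcal E$ without changing their effect on $\Omega$. Continuation along them defines automorphisms of $L/F_0$. Hence $H_0\supseteq\mathfrak A_N$. Now assume $H_i\supseteq\mathfrak A_N$ and consider the next step.

*Type (A).* We have $[H_i:H_{i+1}]\le[\Gamma_i:\Gamma_{i+1}]\le[F_{i+1}:F_i]<N$, and $\mathfrak A_N$ has no proper subgroup of index less than $N$.

*Type (S).* The extension $F_{i+1}/F_i$ is Galois. So $\Gamma_{i+1}$ is normal in $\Gamma_i$ and $H_{i+1}$ is normal in $H_i$. Since $F_{i+1}$ consists of real functions, $\Gamma_{i+1}$ contains complex conjugation. By (ii), $H_{i+1}$ is nontrivial, and so it contains $\mathfrak A_N$.

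*Type (Q).* If $\theta$ is transcendental over $F_i$, then $\Gamma_{i+1}=\Gamma_i$. Otherwise, Lemma A.1 shows that $\Gamma_{i+1}$ contains a normal subgroup of $\Gamma_i$ with solvable quotient. The same then holds for $H_{i+1}\subseteq H_i$, and the claim follows since $\mathfrak A_N$ is perfect.

Finally, $\Gamma_t$ fixes the matrix $V$ of $\omega_0$ and carries $\omega_0$ to every member of $\Omega$. So all members have the same $V$ on $U$ and, by analyticity, at $\mathbf W^\circ$. This contradicts (iv). □

## 3 Growth with the number of clusters

Let $k\ge2$ and, until the proof of Theorem 3.3, $d=2$. Call a formal solution *split* if each $S_jV^{-1}$, $j\ge1$, has two distinct eigenvalues, one labelled low and the other high. Put $\kappa=(1/c-c)/2$ and
$$w_j=\kappa W_j,\quad A=W_0+\tfrac12(c+1/c)\sum_{j\ge1}W_j,\quad v=rV,\quad x_j=(P_j^{\rm high}-P_j^{\rm low})w_j.$$
The passage from $\mathbf W$ to $(A,\mathbf w)$ is a linear isomorphism, and (4) becomes
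$$A=v+x_1+\dots+x_k. \tag{5}$$

Let $\langle\cdot,\cdot\rangle$ be the nondegenerate symmetric bilinear form with $\langle x,x\rangle=\det x$ on the three-dimensional space of complex symmetric matrices. For invertible $w_j$, the matrix $xw_j^{-1}$ has the eigenvalues $1$ and $-1$ if and only if $x$ lies on the conic
$$C_j=\{x\mid\langle x,w_j\rangle=0,\ \det x=-\det w_j\}.$$
It then commutes with $vw_j^{-1}$ if and only if $v\in\operatorname{span}(w_j,x)$. In this case $vw_j^{-1}$ has distinct eigenvalues unless $v\in\mathbb Cw_j$.

Choose null vectors $e_j,f_j$ spanning $w_j^\perp$ with $2\langle e_j,f_j\rangle=-\det w_j$. The conic is parametrized by $x_j=\xi_je_j+f_j/\xi_j$, $\xi_j\ne0$. Its tangent vector $\xi_je_j-f_j/\xi_j$ spans $\{w_j,x_j\}^\perp$. So the commutation condition reads
$$\xi_j^2\langle v,e_j\rangle=\langle v,f_j\rangle. \tag{6}$$
Given (5), it is equivalent to
$$\Big\langle A-\sum_{\ell\ne j}x_\ell,\ e_j-\xi_j^{-2}f_j\Big\rangle=0. \tag{7}$$
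These are the critical equations of $\det(A-\sum x_j)$ on $\prod C_j$. The problem is a Lorentzian relative of the distance from a point to a Minkowski sum of circles, cf. Gesmundo and Meroni [10]. For two circles in Euclidean space, unsolvability by radicals is due to Neff [16].

Fix a generic $\mathbf w$. The $2k$ null vectors $e_j,f_j$ then have distinct directions. Consequently, no two of them are orthogonal, and no nonzero vector is orthogonal to three of them.

Let $Y$ be the surface of all pairs $(\Lambda,\mathbf x)$, where the line $\Lambda$ through the origin is orthogonal to none of the $e_j,f_j$ and where (6) holds on $\Lambda$ for all $j$. It is smooth. It is also irreducible, since the $k$ functions $\langle v,f_j\rangle/\langle v,e_j\rangle$ are multiplicatively independent modulo squares. Let
$$Z=\{(\Lambda,\mathbf x,v)\mid(\Lambda,\mathbf x)\in Y,\ v\in\Lambda\},\qquad\pi(\Lambda,\mathbf x,v)=v+\sum_jx_j.$$
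The split solutions are the points of $\pi^{-1}(A)$ with $\det v\ne0$. For generic $A$, this is the whole fibre.

We will twice consider sequences in $Z$. Passing to a subsequence, we may assume that $\Lambda$ converges and that each $x_j$ either converges or tends to infinity. Let $J$ be the set of indices of the latter kind. Interchanging $e_j$ and $f_j$ if necessary, we have $\xi_j\to\infty$ for $j\in J$. By (6), the limit of $\Lambda$ is orthogonal to these $e_j$. Hence $\#J\le2$.

### 3.1 Lemma

A generic fibre of $\pi$ has $2^k\big(1+\binom k2\big)=N_g$ points.

**Proof.** Take $A=A_0/\varepsilon$ with generic $A_0$. Multiply (7) by $\varepsilon$ and consider points of the fibres as $\varepsilon\to0$.

If $J=\emptyset$, then $\xi_j^2\to\langle A_0,f_j\rangle/\langle A_0,e_j\rangle$ for all $j$. These are $2^k$ simple solutions of the limiting system.

If $J=\{j\}$, then (7) implies $\langle A_0,e_j\rangle=0$, which is excluded.

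If $J=\{j,\ell\}$, use the unknowns $\alpha_j=\varepsilon\xi_j$ and $\alpha_\ell=\varepsilon\xi_\ell$. They converge by (7), and the limiting system is
$$\langle A_0-\alpha_\ell e_\ell,e_j\rangle=\langle A_0-\alpha_je_j,e_\ell\rangle=0,\qquad\langle u,e_i-\xi_i^{-2}f_i\rangle=0,\quad i\notin J,$$
where $u=A_0-\alpha_je_j-\alpha_\ell e_\ell$. The first two equations determine nonzero values $\alpha_j,\alpha_\ell$. The vector $u\neq0$ is orthogonal to $e_j$ and $e_\ell$, hence to none of the other $2k-2$ null vectors. So there are $2^{k-2}$ solutions, all simple since the system is triangular. There are $4\binom k2$ choices of $J$ and of the two null vectors.

By the implicit function theorem, each limiting solution is approached by exactly one solution of (7). This solution defines a point of $Z$, by (6) and since $\varepsilon v$ tends to $A_0$ or $u$. The total is $2^k+4\binom k22^{k-2}$. □

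We determine the monodromy group by Harris's method [12], which asks for a transposition and for double transitivity.

### 3.2 Lemma

As $(A,\mathbf w)$ varies, the monodromy group of the split solutions is the full symmetric group.

**Proof.** In Steps (α)–(γ), $\mathbf w$ is generic and fixed. Write $e=e_1$ and $f=f_1$. For $\Lambda$ near $\mathbb Ce$, a choice of signs in (6) makes $x_*(\Lambda)=\sum_{\ell\ge2}x_\ell$ a holomorphic function of $\Lambda$. Fix one choice and consider the plane
$$\Pi=\{A\mid h(A)=0\},\qquad h(A)=\langle A-x_*(\mathbb Ce),e\rangle.$$
There is an analogous plane for each of the $2k$ null vectors and each choice of signs. All these planes are distinct. Indeed, different null vectors give nonparallel planes, and at $\Lambda=\mathbb Ce$ the numbers
$$\langle x_\ell,e\rangle=\pm2\big(\langle e,e_\ell\rangle\langle e,f_\ell\rangle\big)^{1/2}$$
are nonzero and scale independently with the $w_\ell$. Let $A^\circ$ be a generic point of $\Pi$.

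(α) *$A^\circ$ is not a critical value of $\pi$.*

Otherwise, some surface in the critical locus dominates $\Pi$. At a generic point of this surface, the image of $d\pi$ is $e^\perp$. But the image always contains $\Lambda$, which is not orthogonal to $e$.

(β) *If a sequence leaves every compact subset of $Z$ while $A\to A^\circ$, then $\xi_1\to\infty$, $\Lambda\to\mathbb Ce$, and the signs are eventually the chosen ones.*

It suffices to treat subsequences as above. If $J=\{j,\ell\}$, then (7) and $\langle e_j,e_\ell\rangle\ne0$ keep $\xi_\ell$ bounded, a contradiction.

If $J=\emptyset$, then $\mathbf x$ and $v$ converge, so the limit of $\Lambda$ must be orthogonal to some $e_j$ or $f_j$. By (6) it is orthogonal to both and equals $\mathbb Cw_j$. This leaves finitely many limits for the other $x_\ell$. Thus $A^\circ$ lies on one of finitely many translates of the cylinder $\mathbb Cw_j+C_j$. These irreducible quadrics do not contain $\Pi$, so this case is excluded, too.

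If $J=\{j\}$, then (5) gives $\Lambda\to\mathbb Ce_j$, and (7) puts $A^\circ$ on the corresponding plane. This plane must be $\Pi$.

(γ) *The group contains a transposition.*

We describe the points that occur in (β). With $\eta=1/\xi_1$, Eq. (5) says that $\Lambda$ is spanned by
$$e-\eta(A-x_*(\Lambda))+\eta^2f.$$
By the implicit function theorem, this defines a holomorphic function $\Lambda(\eta,A)$ with $\Lambda(0,A)=\mathbb Ce$. The remaining equation is (7) for $j=1$,
$$\Phi(\eta,A):=\big\langle A-x_*(\Lambda(\eta,A)),\,e-\eta^2f\big\rangle=0.$$
The function $\Lambda\mapsto\langle x_*(\Lambda),e\rangle$ is stationary at $\mathbb Ce$, because the tangents of the conics are orthogonal to $e$ there. Hence
$$\Phi(\eta,A)=h(A)-\gamma(A)\eta^2+O(\eta^3),$$
where $\gamma(A)$ is the sum of $\langle A-x_*(\mathbb Ce),f\rangle$ and a quadratic form in $\partial_\eta\Lambda(0,A)$. This derivative depends only on $A$ modulo $e$. The shift $A\mapsto A+te$ thus preserves $\Pi$ and adds $t\langle e,f\rangle$ to $\gamma$. So $\gamma(A^\circ)\ne0$.

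Let $A$ run once around $A^\circ$ on a small circle in a generic complex line. The equation $\Phi=0$ has exactly two small roots $\eta$. They are nonzero, define points of $Z$, and are interchanged. By (β), the other points of the fibre stay in a compact subset of $Z$. By (α), they return to their places.

(δ) *The group is doubly transitive.*

We must show that the covering formed by the ordered pairs of distinct split solutions over generic $(A,\mathbf w)$ is irreducible. It has pure dimension $3k+3$.

If two distinct solutions share $\Lambda$, they differ by the signs of the $x_j$ on some nonempty index set $J$, and $\sum_Jx_j\in\Lambda$. This is a proper condition on $Y$: as $\Lambda$ approaches a generic line orthogonal to $e_j$, $j\in J$, only $x_j$ diverges, and it does so in the direction $e_j$. So such pairs do not occur over generic data.

Write $w_j=t_j\hat w_j$, $v=s\hat v$, and $v'=s'\hat v'$, where the matrices with a hat have upper left entry one. Put $x_j=t_j\hat x_j$ and $x_j'=t_j\hat x_j'$. The tuples $(\hat{\mathbf w},\hat v,\hat{\mathbf x},\hat v',\hat{\mathbf x}')$ that satisfy (6), with $\hat v\ne\hat v'$ invertible, form a variety $\mathcal B$ of dimension $2k+4$. It is a finite covering of a Zariski open set of triples $(\hat{\mathbf w},\hat v,\hat v')$. It is irreducible since its part over a generic $\hat{\mathbf w}$ is open in $Y\times Y$.

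The two solutions belong to the same $A$ if and only if
$$s\hat v-s'\hat v'+\sum_jt_j(\hat x_j-\hat x_j')=0.$$
This is a linear system in $(s,s',\mathbf t)$ of rank two or three. Where the rank is three, its solutions form a vector bundle of rank $k-1$ over an open subset of $\mathcal B$. The bundle is irreducible of dimension $3k+3$.

Where the rank is two, $\hat x_j-\hat x_j'\in\operatorname{span}(\hat v,\hat v')$ for all $j$. Now
$$\hat x_j=\frac{(\det\hat w_j)\hat v-\langle\hat v,\hat w_j\rangle\hat w_j}{\rho_j},\qquad\rho_j^2=\langle\hat v,\hat w_j\rangle^2-\det\hat v\det\hat w_j,$$
and likewise for $\hat x_j'$. So either $\hat w_j\in\operatorname{span}(\hat v,\hat v')$ or the two coefficients of $\hat w_j$ agree. The latter implies
$$\langle\hat v,\hat w_j\rangle^2\det\hat v'=\langle\hat v',\hat w_j\rangle^2\det\hat v.$$
Given $\hat v$ and $\hat v'$, each $\hat w_j$ is therefore confined to three lines. This part has dimension at most $(4+k)+k<3k+3$ and contributes no component. Claim (δ) follows.

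A doubly transitive group with a transposition is the full symmetric group. □

### 3.3 Theorem (Estimation step: lower bound in $g$)

Let $d\ge2$, $g\ge3$, and $0<c<1$, and let the cluster sizes be arbitrary. There is a nonempty open subset of $\mathrm{PD}(d)^g$ on no ball of which $V_0^*$ has a formula of degree less than $N_g$.

**Proof.** We verify the hypotheses of Proposition 2.5.

(α) *The case $d=2$.* Take $V=I_2$ and $S_j=w:=\operatorname{diag}(\lambda,\lambda')$ for all $j\ge1$, where $\lambda>1/c$ and $0<\lambda'<c$. Eq. (4) holds with
$$W_0=rI_2-(r-n_0)\operatorname{diag}(c\lambda,\lambda'/c),$$
which is positive definite if $\lambda$ is close to $1/c$. All $V_j$, $j\ge1$, equal $\operatorname{diag}(1/c,c)$. So this is a strictly feasible split solution.

We count the real critical points. Endow the real plane $w^\perp$ with the Euclidean norm $|x|^2=-\det x/\det w$. The real part of $C_j$ is the circle of radius $t_j=\kappa n_j$. Let $a$ be the component of $A$ in $w^\perp$. By (5),
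$$a=\Big(\frac r{2\lambda}-\frac r{2\lambda'}+\sum_jt_j\Big)\operatorname{diag}(\lambda,-\lambda').$$
Choose $\lambda'$ so small that $|a|>\sum t_j$. On the real torus, $\det(A-\sum x_j)$ is a nonconstant affine function of $|a-\sum x_j|^2$. Since $a-\sum x_j$ never vanishes, its critical points are the $2^k$ tuples $x_j=\tau_ja/|a|$, $\tau_j=\pm t_j$. In angular coordinates, half the Hessian of $|a-\sum x_j|^2$ is
$$\beta\operatorname{diag}(\tau)+\tau\tau^{\mathrm T},\qquad\beta=|a|-\sum\tau_j>0.$$
Its determinant $|a|\beta^{k-1}\prod\tau_j$ does not vanish.

Consequently, all nearby real $\mathbf W$'s have exactly $2^k$ real critical points, and one of these is a strictly feasible solution. Let $\mathbf W^\circ$ be a generic one among them and let $\Omega$ consist of its split solutions. Then (i) holds, and (iii) is Lemma 3.2. Since $N_g>2^k$, some member of $\Omega$ is not real, which gives (ii). Since at most $2^k$ members share the same $V$, (iv) holds as well.

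(β) *The case $d>2$.* Replace $W_0$, the other $W_j$, and $V$ with $W_0\oplus rI_{d-2}$, $W_j\oplus0$, and $V\oplus I_{d-2}$. The planar $W_j$ are invertible along the paths used in (α), so the eigenvalue $0$ is new. Label it low. Eq. (4) and strict feasibility are preserved, and it remains to check regularity. We have
$$n_j\psi(S_jV^{-1})V=W_j/c-2\kappa P_j^{\rm high}W_j.$$
The high eigenvalue is not zero, so the range of $P_j^{\rm high}$ lies in that of $W_j$. Thus, for *all* nearby $V$, the symmetric matrix $P_j^{\rm high}W_j$ vanishes outside the upper left 2 by 2 block. The derivative of (4) is therefore block triangular. Its diagonal blocks are the planar derivative and $r$ times the identity. So the solutions are regular along the same paths. □

For $d=2$, the bound is attained on the set just constructed, since $\mathbf V^*$ is a rational function of $\mathbf W$ and of one of the $N_g$ split solutions.

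## 4 Growth with the dimension

We next show that three clusters suffice for exponential growth in $d$. Put $p=n_0+n_2$, $q=p+n_1$, $\mu_*=p/n_1$, and
$$h_0(\mu)=\frac p\mu,\qquad h_1(\mu)=\frac q{\mu+1}.$$
These functions agree only at $\mu_*$. Given $a,b\in\mathbb R^d$, let $T(y)=\operatorname{diag}(a)+y\,bb^{\mathrm T}$ and consider the line of data
$$W_0=T(z),\qquad W_1=cI_d,\qquad W_2=bb^{\mathrm T},\qquad z\in\mathbb C. \tag{8}$$

For $j=1$, we label $m$ eigenvalues low and the others middle. For $j=2$, we label the eigenvalue $0$ low and the eigenvalue $b^{\mathrm T}V^{-1}b/n_2\neq0$ middle. If there are further clusters, all their eigenvalues are labelled middle, so that they cancel from (4). The equation becomes
$$qV-P_1^{\rm low}-n_1P_1^{\rm mid}V=T(y),\qquad y=z+\frac{n_2}{b^{\mathrm T}V^{-1}b}. \tag{9}$$

Let $\mu_i(y)$ be the eigenvalues of $T(y)$, assumed simple, and let $E_i$ be its spectral projections. Then $\mu_i'(y)=b^{\mathrm T}E_ib$. For a set $I$ of $m$ eigenvalues, the first equation in (9) is solved by
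$$V^{-1}=\sum_{\mu_i\in I}h_1(\mu_i)E_i+\sum_{\mu_i\notin I}h_0(\mu_i)E_i.$$
The second one then reads $z=\Theta(y,I)$, where
$$\Theta=y-\frac{n_2}G,\qquad G(y,I)=\sum_{\mu_i\in I}\mu_i'h_1(\mu_i)+\sum_{\mu_i\notin I}\mu_i'h_0(\mu_i). \tag{10}$$
The eigenvalues are the roots of the secular equation [11]
$$y=R(\mu):=\Big(\sum_i\frac{b_i^2}{\mu-a_i}\Big)^{-1}.$$
Let $X_{d,m}$ be the smooth compact model of the curve of all pairs $(y,I)$. Throughout this section, the $a_i,b_i$ are algebraically independent over $\mathbb Q$.

### 4.1 Lemma

Let $d\ge2$ and $0\le m\le d$.

(a) The curve $X_{d,m}$ is connected and $\Theta$ has degree $M_{d,m}$ on it.

(b) Different sets $I$, not necessarily of the same size, define different germs $G(\cdot,I)$.

**Proof.** Every rational function of degree $d$ with simple zeros and a simple pole at infinity has the form $R$ with complex $a,b$. So our $R$ has the properties of a generic such function. It has $2d-2$ simple critical points, different from $0,-1,\mu_*$, with distinct, finite critical values. Moreover, $R(0)$ and $R(-1)$ are distinct, finite, regular values.

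(a) The monodromy group of $R$ is transitive and generated by transpositions, hence it is the full symmetric group. So $X_{d,m}$ is connected.

We count the poles of $G$. Over a critical value $y_0$ of $R$, two eigenvalues meet at some $\mu$. If both or neither belong to $I$, their contribution is the derivative of a holomorphic symmetric function of the two and has no pole. There are $\binom{d-2}{m-1}$ points at which exactly one of them belongs to $I$. There, $t=\sqrt{y-y_0}$ is a local parameter and the two eigenvalues are $\mu\pm\alpha t+O(t^2)$, $\alpha\ne0$. So $G\sim\alpha(h_1-h_0)(\mu)/(2t)$ has a simple pole.

Further simple poles occur at the $\binom{d-1}{m-1}$ points with $-1\in I$ and at the $\binom{d-1}m$ points where $0$ is an eigenvalue outside $I$. As $y\to\infty$, one eigenvalue grows linearly and the others have derivatives $O(y^{-2})$, so $G\sim p/y$ or $G\sim q/y$. Altogether, $G$ has degree $M_{d,m}$.

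Since $n_2<p<q$, the function $\Theta$ has simple poles over $y=\infty$. Thus its poles are the zeros of $G$, with the same multiplicities.

(b) Take an eigenvalue that belongs to exactly one of the two sets and continue $y$ to $R(0)$ in such a way that this eigenvalue becomes $0$. Exactly one of the two germs acquires a pole. □

### 4.2 Lemma

Let $d\ge3$ and $1\le m<d$. Fix all parameters except $\varepsilon=b_d$. If $\varepsilon$ is small enough, the monodromy group of $\Theta$ on $X_{d,m}$ is the full symmetric group.

**Proof.** Put $\varphi(\mu)=\sum_{i<d}b_i^2/(\mu-a_i)$ and let $\widetilde T(y)$ be the upper left block of $T(y)$ of size $d-1$. Let $X^0=X_{d-1,m}$ and $X^1=X_{d-1,m-1}$ be the curves belonging to $\widetilde T$, with functions $\Theta^0$ and $\Theta^1$.

At $y_*=1/\varphi(a_d)$, the matrix $\widetilde T$ has simple eigenvalues, one of them being $a_d$. Each set $J$ of $m-1$ of the other eigenvalues defines two *marked points*,
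$$(y_*,J\cup\{a_d\})\in X^0\qquad\text{and}\qquad(y_*,J)\in X^1.$$
Let $z_J^0$ and $z_J^1$ be their images under $\Theta^0$ and $\Theta^1$. Since $a_d$ is generic, Lemma 4.1 shows that these numbers are finite, pairwise distinct, and regular values of both functions. Surround them with disjoint closed discs $B_J^s$, $s=0,1$, of regular values. Then choose a disc $\Delta$ about $y_*$ so small that it contains no critical value of $1/\varphi$ and that its lift through each marked point is mapped into the interior of the corresponding $B_J^s$.

(α) *The main parts.*

Let $\varepsilon$ be small. For $y\in\Delta$, two eigenvalues of $T(y)$ are near $a_d$. Call *neck $J$* the set of points over $\Delta$ at which $I$ consists of one of these two and of the continuation of $J$.

Outside $\Delta$, the eigenvalue that equals $a_d$ at $\varepsilon=0$ is simple and holomorphic in $(y,\varepsilon)$, and its contribution to $G$ vanishes at $\varepsilon=0$. The $2d-4$ branch values outside $\Delta$ and the simple poles of $G$ off the necks move holomorphically with $\varepsilon$. Over $\Delta$ and off the necks, $G$ is symmetric in the two eigenvalues near $a_d$. So the complement of the necks, together with $\Theta$, forms a holomorphic family that extends to $\varepsilon=0$. There it consists of $X^0$ and $X^1$, with the lifts of $\Delta$ through the marked points removed, and with the maps $\Theta^0$ and $\Theta^1$.

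(β) *The necks.*

On neck $J$, write the two eigenvalues as $\mu=a_d+\varepsilon t\in I$ and $\nu=a_d+\varepsilon u\notin I$. The secular equation says
$$\varphi(\mu)+\varepsilon/t=\varphi(\nu)+\varepsilon/u=1/y,\qquad\text{whence}\qquad tu\,\frac{\varphi(\mu)-\varphi(\nu)}{\mu-\nu}=1.$$
Put $\delta=1/\varphi'(a_d)<0$ and $\sigma=-\delta/y_*^2>0$. Let $\varepsilon\to0$ with $t$ in a compact subset of $\mathbb C\setminus\{0\}$. Then $u\to\delta/t$, $y\to y_*$, and
$$\frac{d\mu}{dy}=\frac{-1}{y^2(\varphi'(\mu)-t^{-2})}\to\frac{\sigma t^2}{t^2-\delta},\qquad\frac{d\nu}{dy}\to\frac{-\sigma\delta}{t^2-\delta}.$$
Here $\sigma$ is the derivative at $y_*$ of the eigenvalue of $\widetilde T$ that passes through $a_d$. If $G_J^0$ and $G_J^1$ denote the values of $G$ at the two marked points, we obtain
$$G\to\frac{G_J^0\,t^2-G_J^1\,\delta}{t^2-\delta}. \tag{11}$$
The convergence is locally uniform in the spherical metric; the simple poles at $t^2=\delta$ are the limits of those at $\mu=\nu$. Thus $\Theta$ tends to a Möbius function of $t^2$. This is a map of degree two, branched exactly over $z_J^0$ and $z_J^1$.

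(γ) *The fibres.*

Let $z$ lie outside all discs. By (α), (β), and Hurwitz's theorem, its fibre contains a set $\Omega^0$ of $M_{d-1,m}$ points in the first main part, a set $\Omega^1$ of $M_{d-1,m-1}$ points in the second, and a pair $\Omega_J$ in each neck, all counted with multiplicity. Pascal's rule gives
$$M_{d,m}=M_{d-1,m}+M_{d-1,m-1}+2\binom{d-2}{m-1},$$
so this is the whole fibre. Loops outside the discs preserve each of these sets. They act transitively on $\Omega^0$ and on $\Omega^1$, since $X^0$ and $X^1$ are connected.

(δ) *The group.*

Join the base point to $B_J^s$ by a path outside the discs. Let $H_J^s$ be the group generated by the loops that follow this path, move inside $B_J^s$, and return. Over the whole disc, the pairs of the other necks persist as single-valued functions. So do all inverse branches of $\Theta^0$ and $\Theta^1$, except for the one through the marked point. Hence $H_J^s$ moves at most three points, namely $\Omega_J$ and one point of $\Omega^s$.

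The boundary circle of the disc induces the transposition of $\Omega_J$. So $H_J^s$ either is generated by this transposition or is the symmetric group on the three points. In the latter case, say that $\Omega_J$ and $\Omega^s$ are *linked*. Conjugating with loops outside the discs, we then obtain all transpositions between $\Omega_J$ and $\Omega^s$.

The monodromy group is generated by the loops outside the discs and by the $H_J^s$. It is transitive by Lemma 4.1(a). Therefore, the links connect all the sets $\Omega^0,\Omega^1,\Omega_J$. The transpositions in the group thus form a connected graph on the fibre, and they generate the symmetric group. □

### 4.3 Theorem (Estimation step: lower bound in $d$)

Let $d\ge3$, $g\ge3$, and $0<c<1$, and let the cluster sizes be arbitrary. There is a nonempty open subset of $\mathrm{PD}(d)^g$ on no ball of which $V_0^*$ has a formula of degree less than $M_{d,\lfloor d/2\rfloor}$. On this set, $cV_0^*\preceq V_j^*\preceq V_0^*$ for all $j$.

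**Proof.** Put $m=\lfloor d/2\rfloor$, so that $1\le m\le d-2$ and $M_{d,m}\ge7$. All choices below are subject to open conditions and are therefore compatible with algebraic independence.

(α) *Choice of the parameters.*

Take $a_1,\dots,a_m>\mu_*$ and $a_{m+1},\dots,a_{d-1}\in\,]c\mu_*,\mu_*[$. Take $b_1,\dots,b_{d-1}$ such that
$$G^\circ=\sum_{i\le m}b_i^2h_1(a_i)+\sum_{m<i<d}b_i^2h_0(a_i)\in\,]cn_2,n_2[,$$
and put $z^\circ=-n_2/G^\circ$. The coefficient of each $b_i^2$ exceeds $n_2/a_i$. Hence $|z^\circ|\sum_{i<d}b_i^2/a_i<1$, that is, $\widetilde T(z^\circ)\succ0$.

If $b_{d-1}$ is small, then $\widetilde T(z^\circ)$ has an eigenvalue in $]c\mu_*,\mu_*[$. Choose $a_d$ in this interval, slightly below that eigenvalue. Since $1/\varphi$ increases, $y_*$ is slightly below $z^\circ$ and $\widetilde T(y_*)\succ0$. Finally, let $b_d=\varepsilon$ be small.

(β) *A strictly feasible solution.*

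Consider the point $y=0$, $I=\{a_1,\dots,a_m\}$. There, $G$ is close to $G^\circ$, $z=\Theta$ is close to $z^\circ$, and $W_0=T(z)\succ0$. The eigenvalues of $S_1V^{-1}$ are
$$ch_1(a_i)/n_1<c\quad(i\le m),\qquad c\mu_*/a_i\in\,]c,1[\quad(i>m).$$
Those of $S_2V^{-1}$ are $0$ and $G/n_2\in\,]c,1[$. For $j\ge3$, fix $S_j$ as $(1+c)/2$ times this $V$. All labels are then the true ones, and $cV\preceq V_j\prec V$ for $j\ge1$. In particular, $V_j\succeq cV\succ cV_\ell$. These properties persist under small real perturbations.

(γ) *Regularity.*

A point of $X_{d,m}$ defines a formal solution if $y$ is finite, $T(y)$ has simple eigenvalues, $V$ has simple, nonzero eigenvalues, and $G\ne0$. These conditions hold at the point in (β), hence at all but finitely many points. Different points define different solutions.

Near such a solution, the map $V\mapsto T$ given by the left side of (9) is biholomorphic on the symmetric matrices, its inverse being given by the formula for $V^{-1}$ above. In the coordinate $T$, Eq. (4) reads
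$$T-\frac{n_2\,bb^{\mathrm T}}{b^{\mathrm T}V^{-1}b}=W_0.$$
The derivative of the left side is the identity plus a map with range in $\mathbb C\,bb^{\mathrm T}$. Its determinant is therefore $d\Theta/dy$. So, for all $z$ outside a finite set, the fibre of $\Theta$ consists of $M_{d,m}$ regular formal solutions.

(δ) *Conclusion.*

Move the point in (β) slightly along the real $y$-axis so that $z$ avoids this finite set. Let $\mathbf W^\circ$ be given by (8) and let $\Omega$ be the fibre. Hypothesis (i) of Proposition 2.5 holds by (β), and (iii) holds by (γ) and Lemma 4.2. Since $V$ determines $y$, at most $\binom dm<M_{d,m}$ members of $\Omega$ share the same $V$. This is (iv).

The set $\Omega$ is stable under conjugation since all parameters are real. As $\widetilde T(y_*)\succ0$, the numbers $G_J^s$ are positive. For real $t$, the limit (11) is a convex combination of two of them, and the limit of $\Theta$ is less than $y_*<z^\circ$. So, for small $\varepsilon$, the neck points in $\Omega$ have non-real $t$, and their $T(y)$ has a non-real eigenvalue. Then $y$ is not real, and neither is $V$. This proves (ii). The last claim of the theorem follows from (β). □

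Proposition 2.2 and the two theorems now yield the classification. Note that $M_{2,1}=4<N_3$.

### 4.4 Corollary

Let the cluster sizes be arbitrary and let $0<c\le1$.

(a) The estimation step has a closed form if and only if $d=1$, $g\le2$, or $c=1$.

(b) In all other cases,
$$\max\{N_g,\ M_{d,\lfloor d/2\rfloor}\}\le D^*\le(2d)^{Cgd^3}.$$
In particular, for fixed $d\ge2$ and $c<1$, $\ln D^*$ is of exact order $g$ as $g\to\infty$.

One might hope to keep both affine equivariance and the exact algorithm of [7] by using a smaller set than $\mathcal V_c$. Let $\mathcal T_c\subseteq\mathcal V_c$ be the constraint set of [9]. It consists of the tuples in which the ratio of any two of the $gd$ eigenvalues is at least $c$.

### 4.5 Corollary

Let $d\ge3$, $g\ge3$, and $0<c<1$. Let $\mathcal C$ be invariant under all maps $(V_j)\mapsto(BV_jB^{\mathrm T})$ with invertible $B$, and assume $\mathcal T_c\subseteq\mathcal C\subseteq\mathcal V_c$. On the open set of Theorem 4.3, the m.l.e. over $\mathcal C$ exists and is unique. It has no formula of degree less than $M_{d,\lfloor d/2\rfloor}$ on any ball of this set.

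**Proof.** By the last claim of Theorem 4.3, the matrix $B=(V_0^*)^{-1/2}$ carries $\mathbf V^*$ into $\mathcal T_c$. So $\mathbf V^*\in\mathcal C$. Being the unique minimizer over $\mathcal V_c$, it is the unique minimizer over $\mathcal C$. □

## 5 Two remarks

First, the bounds are large at ordinary problem sizes. We have $N_3=8$, $N_4=32$, and $N_6=352$, while $M_{3,1}=7$ and $M_{10,5}=1512$. In dimension 15, which is that used for the Tiles data in [8], a general exact method needs a polynomial equation of degree at least $M_{15,7}=54\,483$ that is not real-rooted.

The hard instances also have positive probability. Since they form an open set, independent samples of sizes $n_j>d$ from any nonsingular normal populations can fall into it. Moreover, $\mathbf V^*$ depends only on the $S_j$ and on the proportions $n_j/r$. If the population covariance matrices form a hard tuple of scatter matrices, the probability tends to one as the samples grow in these proportions.

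Second, the theorems concern the exact estimate for a given partition. Problem (2) is convex, and nothing proved here prevents its efficient approximation by iterative methods. The theorems are also silent about the heuristic of [8], which avoids the constrained step. Finally, we have determined the order of $\ln D^*$ only for fixed $d$. For fixed $g\ge3$ and $c<1$, it is at least of order $d$ and at most of order $d^3\ln d$, and its exact order remains open.

## A Appendix

The following fact goes back to Liouville; see [15].

### A.1 Lemma

Let $F\subseteq F(\theta)$ be a step of type (Q) in a formula. If $\theta$ is algebraic over $F$, then it lies in a solvable Galois extension of $F$.

**Proof.** The field $F'=F(\sqrt{-1})$ is closed under differentiation and contains $\mathbb C$. Let $p=[F'(\theta):F']$. The trace and norm of this extension satisfy
$$\partial\operatorname{Tr}\theta=\operatorname{Tr}\partial\theta,\qquad\partial(\operatorname N\theta)/\operatorname N\theta=\operatorname{Tr}(\partial\theta/\theta).$$
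If all $\partial\theta$ lie in $F'$, then $\theta-\frac1p\operatorname{Tr}\theta$ is constant, so $\theta\in F'$. If all $\partial\theta/\theta$ lie in $F'$, then $\theta^p/\operatorname N\theta$ is constant, so $\theta^p\in F'$. In the third case, the second argument applies to $(1+\sqrt{-1}\,\theta)/(1-\sqrt{-1}\,\theta)$. In each case $\theta$ lies in a radical tower over $F$, whose Galois closure is solvable. □
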